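# The Price of Information Propagation in Multiview Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract—** Boosting with a shared weight distribution lets complementary views form a strong classifier, but every round passes a prediction for each training example between the views. We determine how much of this traffic is necessary. Suppose that $M$ views of $n$ labeled examples are held separately, and that under every distribution some view has a $[-1,1]$-valued weak classifier with edge $\eta$. For $M,1/\eta\le n$, we give a deterministic algorithm that reaches zero training error with $\min\{\sqrt M/\eta,\,1/\eta^2\}$ bits per example, up to logarithmic factors. For $n^{-1/130}\le\eta\le c/\ln^3 n$, we prove that this is optimal up to logarithmic factors among all randomized protocols that output a linear combination of weak classifiers, even if training error $1/5$ is allowed. In this range, the $1/\eta^2$ bits per example used by Boost.SH are optimal for $M\ge1/\eta^2$ and quadratically too many for two views. The same argument shows that $M$ parties need $\Omega(Md\sqrt\kappa)$ bits to solve a positive definite system with condition number $\kappa$ to constant relative accuracy, when $\kappa$ is large and the dimension $d$ is a sufficiently large polynomial in $M\kappa$.

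**Index Terms—** Boosting, communication complexity, data fusion, distributed optimization, lower bounds, multiview learning.

## I. INTRODUCTION

Views that complement one another cannot be trained in isolation. Peng *et al.* [1] address this with Boost.SH, in which all views share one weight distribution and the view with the largest edge updates it. They attribute its advantage over independently boosted views to the information that the weights carry between the views. This leaves a quantitative question. How much information must be propagated?

The question is concrete when the views belong to different sensors or institutions. Boost.SH broadcasts $n$ predictions in each of $O(\eta^{-2}\log n)$ rounds. A better protocol might compress the predictions, send them lazily, or exchange something other than weights. A lower bound must exclude all of these possibilities. The difficulty is that a finished two-view ensemble can be *verified* with about $n$ numbers, so the bound must explain why finding it costs more.

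This paper makes the following contributions.

1) A proximal variant of Boost.SH is presented. For $M\le\eta^{-2}$ and $M,1/\eta\le n$, it uses $\sqrt M/\eta$ bits per example, up to logarithmic factors.

2) A lower bound of $\min\{\sqrt M/\eta,\eta^{-2}\}$ bits per example, up to logarithmic factors, is proved for $n^{-1/130}\le\eta\le c/\ln^3n$. It places no restriction on the messages, the number of rounds, or local computation. It extends to $\pm1$-valued weak classifiers, in a slightly narrower range, when an inverse polynomial margin is required.

3) An $\Omega(Md\sqrt\kappa)$ lower bound is proved for distributed linear systems with large $\kappa$ and $d\ge(M\kappa)^{61}$. Thus accelerated gradient methods are optimal in bits in this regime, up to a logarithmic factor.

Section II reviews related work, and Section III defines the model. Sections IV and V present the algorithm and its analysis. Section VI introduces the hard linear system, and Section VII derives the lower bounds for boosting. Section VIII concludes. Proofs are given in the Appendices.

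## II. RELATED WORK

Boost.SH [1] and Mumbo [3] are extensions of AdaBoost [2] in which the views cooperate through example weights. The convergence theorems of [1] assume that one view has an edge under every distribution. That view could boost alone, so propagation becomes essential only under the weaker assumption studied here.

The communication cost of learning has been studied mainly when the *examples* are divided among the parties [4]–[6]. In that setting, boosting keeps the cost logarithmic in the inverse error. Here each example is itself divided.

For convex optimization, the bit lower bounds of [7] and [8] are nearly linear in the dimension and do not grow polynomially with the condition number. Quadratic bounds are known for exact solutions [9] and for one-pass algorithms [10]. Bounds that grow as $\sqrt\kappa$ count rounds of structurally restricted algorithms [11] or oracle queries [12], [13]. A $\sqrt M/\eta$ rate also appears for proximal queries to a finite sum [12]. A query bound does not apply to a party that sees its whole input and chooses how to encode it. We know of no earlier bound of order $d\sqrt\kappa$ bits for unrestricted interaction, even with two parties.

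Several ideas are borrowed. The algorithm weights a regularizer by the current distribution, as in Sherman's area convexity [14], and solves proximal subproblems by coordinate steps, as in [15]. The lower bound uses a geometric form of density-restoring partitions [16] and an induction resembling those for pointer chasing [17], [18]. Cutting a transcript into short blocks is also used in [19]. The message equations in Section VI are the standard cavity equations [20]. The new ingredient is a conservation law, valid throughout any short protocol, which forces the protocol to pass through many different approximate solutions.

## III. BOOSTING WITH LIMITED PROPAGATION

There are $n$ examples $x_i=(x_{i,1},\dots,x_{i,M})$ with labels $y_i\in\{-1,+1\}$. Party $j$ knows the labels, the $j$th view of each example, and a class $\mathcal H_j$ of weak classifiers with values in $[-1,1]$ on the sample. The views are *jointly $\eta$-weak* if, for every distribution $w$, there are $j$ and $h\in\mathcal H_j$ with

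$$\sum_i w_iy_ih(x_{i,j})\ge\eta. \tag{1}$$

The parties write bits on a common board, whose contents determine who writes next. They may share random coins, and all their rules are measurable. The cost is the worst-case number of bits written. At the end, party $j$ privately outputs a linear combination $F_j$ of members of $\mathcal H_j$. Example $i$ is correct if $y_i\sum_jF_j(x_{i,j})>0$. Its *margin* is this quantity divided by the total absolute weight of the coefficients. We write

$$Q(M,\eta)=\min\{\sqrt M/\eta,\ \eta^{-2}\}.$$

Let $K_j\subseteq[-1,1]^n$ be the convex hull of $0$ and the vectors $(y_ih(x_{i,j}))_i$ for $h\in\mathcal H_j$. We assume that it is closed. By the minimax theorem, (1) gives $s_j^*\ge0$ and $v_j^*\in s_j^*K_j$ with

$$\sum_js_j^*=1,\qquad \sum_jv^*_{j,i}\ge\eta\quad\text{for all } i. \tag{2}$$

## IV. PROXIMAL BOOST.SH

View $j$ maintains a block $(v_j,s_j)$ with $0\le s_j\le1$ and $v_j\in s_jK_j$. Let $X$ denote all the blocks, and let $|s|=\sum_js_j$. Put $a=1/(2000\ln^2(1+M))$, and define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=a/(|t|+1/M)$. Define

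$$V(X)_i=\sum_jv_{j,i},\qquad R(X)_i=\sum_j[\psi(v_{j,i})+\psi(s_j)].$$

Write $R'(X)Y$ for the derivative of $R$ at $X$ in direction $Y$. Stage $t$ uses

$$z^t(X)=\sqrt M\Big(\sum_{\tau<t}V(X^\tau)+V(X)\Big)-R(X)+2R(X^{t-1}),$$

$$\Phi_t(X)=\ln\sum_ie^{-z^t(X)_i}-\langle w^{t-1},R'(X^{t-1})X\rangle+4\sqrt M\,(|s|-1)_+^2 .$$

**Algorithm 1** pBoost.SH

1) Initialize $X^0=0$, $w^0_i=1/n$, and $T=\lceil4(1+\ln n)/(\eta\sqrt M)\rceil$.

2) For $t=1$ to $T$:

   a) Set $X=0$.

   b) Repeat $\lceil(336M/a)\ln(24000\sqrt M/\eta^2)\rceil$ times. Each view announces the least value of $\Phi_t$ that it can reach by changing its own block. The winning view makes this change and broadcasts its block.

   c) Set $X^t=X$ and $w_i^t\propto e^{-z^t(X^t)_i}$.

Output: view $j$ returns the combination of weak classifiers that represents $\sum_tv_j^t$.

The algorithm retains the shared distribution and the winning view of Boost.SH. The difference is that a view solves a convex program over its own class before it speaks. All announced numbers are rounded to $O(\log n)$ bits.

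## V. CONVERGENCE ANALYSIS OF pBOOST.SH

**Theorem 1:** Let $2\le M\le n$ and $1/n\le\eta\le1$. There is a deterministic protocol that, on jointly $\eta$-weak views, gives every example margin at least $\eta/6$ using $O(nQ(M,\eta)\log^5n)$ bits.

The protocol is pBoost.SH when $M\le\eta^{-2}$, and Boost.SH with step $\eta/2$ otherwise. The proof is given in Appendix A. A stage of pBoost.SH needs about $M$ broadcasts, and there are about $1/(\eta\sqrt M)$ stages.

## VI. A HARD LINEAR SYSTEM

### A. Instance

Let $\Lambda$ be an integer larger than a suitable absolute constant. Assume that

$$M\text{ is even},\qquad 2\le M,k\le\Lambda,\qquad d\ge\Lambda^{60},\qquad M\mid d, \tag{3}$$

where $k$ is real. Party $j$ holds an independent, uniformly random subspace $A_j\subset\mathbb R^d$ of dimension $d/M$, with projector $P_j$. A unit vector $b$ is public. For tuples of $M$ vectors, we write $\langle h,h'\rangle=\sum_j\langle h_j,h'_j\rangle$ and $\|h\|^2=\langle h,h\rangle$.

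Let $\delta=(M-1)/(kM-1)\in[1/(2k),1/k]$. Define $\xi$ and $f$ by

$$\Big(\delta I+(1-\delta)k\sum_jP_j\Big)\xi=b,\qquad f_j=kP_j\xi. \tag{4}$$

Taking the inner product with $\xi$ gives

$$\|\xi\|^2+\|f\|^2\le2k\langle\xi,b\rangle\le4k^2. \tag{5}$$

### B. Message Equations

Put $\rho=1-1/k$ and

$$N_j=\frac{I-MP_j}{M-1},\qquad m_j=(1-\delta)\Big(\frac\xi M-f_j\Big),\qquad u_j=\xi-m_j.$$

The matrix $N_j$ has trace zero and norm one. Equation (4), together with a direct check on $A_j$ and on $A_j^\perp$, gives

$$u_j=b+\sum_{l\ne j}m_l,\qquad m_j=\rho N_ju_j,\qquad f_j=P_ju_j, \tag{6}$$

$$(M-1)N_j^2+(M-2)N_j=I. \tag{7}$$

Thus $u_j$ is the message into view $j$, and $m_j$ is its reply. By (5), $\|\xi\|\le2k$, $\|m\|\le4k$, and $\|u_j\|\le6k$ for every input.

**Lemma 2:** Under (3), the following hold with probability at least $0.99$.

a) $|\langle m_j,b\rangle|\le\Lambda^{-5}$ for all $j$. Consequently, $|\langle\xi,b\rangle-1|\le\Lambda^{-4}$ and $\|\xi\|^2+\|f\|^2\le3k$.

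b) Every tuple with $h_j\in A_j$ satisfies $\|\sum_jh_j\|\le9\|h\|$ and $\|h\|\le7\|\sum_jh_j\|+64\sqrt M\,\mu(h)$, where $\mu(h)$ is the $(M/2)$th largest of the $\|h_j\|$.

### C. Communication Bound

**Theorem 3:** There are absolute constants $E_1,c_1>0$ with the following property. Assume (3) and $E_1\le E\le k$. Suppose that a $B$-bit protocol ends with private outputs $o_j\in\mathbb R^d$ such that

$$\langle o,f\rangle\ge\sqrt E\,\|o\|>0$$

with probability at least $1/2$ over inputs and coins. Then $B\ge c_1MdE$.

Lemma 2 is proved in Appendix B, and Theorem 3 in Appendix C. The proof associates with the protocol a growing subspace $S$ of publicly known directions. The projection of $f$ on $S$ always stays within constant distance of $A_1\times\dots\times A_M$, and it moves in steps of bounded length. Each sufficiently large constant gain in its squared norm therefore exposes a new direction close to $A_j$ for $\Omega(M)$ parties. Each such direction costs $\Omega(d)$ bits.

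**Corollary 4:** Let $M\ge2$, let $\kappa$ exceed an absolute constant, and let $d\ge(M\kappa)^{61}$. Party $j$ holds a positive semidefinite $d\times d$ matrix $C_j$. The eigenvalues of $C=\sum_jC_j$ lie in $[1,\kappa]$, and $b$ is a public unit vector. Suppose that on every such input, with probability at least $2/3$, party 1 outputs $\hat\xi$ with

$$\|\hat\xi-C^{-1}b\|_C\le10^{-3}\|C^{-1}b\|_C,$$

where $\|v\|_C^2=\langle v,Cv\rangle$. Then the protocol uses $\Omega(Md\sqrt\kappa)$ bits.

Accelerated gradient descent solves this problem in $O(\sqrt\kappa)$ rounds of $M$ rounded vectors, so the bound is tight up to a logarithmic factor.

## VII. LOWER BOUNDS FOR MULTIVIEW BOOSTING

**Theorem 5:** There is an absolute constant $c>0$ with the following property. Let $M\ge2$, $n\ge2$, and $n^{-1/130}\le\eta\le c/\ln^3n$. Any randomized protocol that reaches training error at most $1/5$ with probability at least $2/3$ on all jointly $\eta$-weak views uses at least

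$$c\,nQ(M,\eta)/\ln^6n$$

bits. This holds even if each $\mathcal H_j$ consists of the linear functions of view $j$ that are bounded by one on the sample.

**Corollary 6:** Let $M\ge2$, $n\ge2$, and $n^{-1/140}\le\eta\le c/(2\ln^3n)$. For jointly $\eta$-weak views with $\pm1$-valued weak classifiers, giving every example margin at least $1/n$ with probability at least $2/3$ requires $\Omega(nQ(M,\eta)/\ln^7n)$ bits.

The proofs, and that of Corollary 4, are given in Appendix D. Theorems 1 and 5 show that the price of propagation grows as the square root of the number of views, until it reaches the price paid by Boost.SH.

## VIII. CONCLUSION

In the range of Theorem 5 and for $M\le n$, multiview boosting requires $\min\{\sqrt M/\eta,\eta^{-2}\}$ bits per example, up to logarithmic factors, and this many suffice. The exponent 130 has not been optimized. Like the convergence theorems of [1], the results concern the training sample. The hard views have total dimension proportional to $n$, and views of much smaller capacity may be cheaper to combine. The dependence on capacity is left for future work.

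## APPENDIX A
## PROOF OF THEOREM 1

If $M>\eta^{-2}$, each round of Boost.SH with step $\eta/2$ lowers the logarithm of the exponential loss by at least $3\eta^2/8$, up to rounding. This gives the margin in $O(\eta^{-2}\log n)$ rounds [2].

Assume now that $M\le\eta^{-2}$. Put $\beta=a\ln(1+M)\le1/2000$. Then $|\psi'|\le\beta$ on $[-1,1]$ and $0\le R_i\le2\beta|s|$. It follows that

$$\Phi_t(X)-\Phi_t(0)\ge-2\sqrt M|s|+4\sqrt M(|s|-1)_+^2.$$

Hence $|s|\le3$ whenever $\Phi_t(X)\le\Phi_t(0)+1$, and $\Phi_t(0)-\min\Phi_t\le6\sqrt M$.

*Inner loop.* Let $X$ be the current point, let $w\propto e^{-z^t(X)}$, and let $X^\circ$ minimize $\Phi_t$. Put $\sigma_j=\max(s_j,s_j^\circ)+1/M$, so that $\sum_j\sigma_j\le7$.

Replace the log-sum-exp by its tangent as a function of $z$, and replace the penalty by its tangent as a function of $|s|$. The result is a minorant of $\Phi_t$ that is exact at $X$ and separable over the blocks. Let $G_j$ be its decrease when block $j$ is replaced by that of $X^\circ$. Then $\sum_jG_j\ge\Phi_t(X)-\Phi_t(X^\circ)$.

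Move block $j$ a fraction $\gamma_j=a/(48M\sigma_j)$ of the way to $X^\circ$, and put

$$q_j=\sum_iw_i(v^\circ_{j,i}-v_{j,i})^2+(s_j^\circ-s_j)^2.$$

Since $\psi''\ge a/\sigma_j$ along the way, the minorant decreases by at least $\gamma_jG_j+a\gamma_j(1-\gamma_j)q_j/(2\sigma_j)$. The change $\zeta_i$ in $z_i$ satisfies

$$|\zeta_i|\le2\sqrt M\gamma_j(|v^\circ_{j,i}-v_{j,i}|+|s^\circ_j-s_j|)\le1.$$

Using $e^{-\zeta}\le1-\zeta+\zeta^2$, we see that $\Phi_t$ exceeds the minorant by at most $12M\gamma_j^2q_j=a\gamma_jq_j/(4\sigma_j)$. Thus $\Phi_t$ decreases by at least $\gamma_jG_j$.

Since $\sum_j1/\gamma_j\le336M/a$, the winning view removes at least a fraction $a/(336M)$ of the gap. The final gap is at most $\eta^2/4000$.

*Rounding.* We define $z^t$, $w^t$, and $\Phi_t$ from the exact private blocks. The value $\Phi_t(X)$ is Lipschitz in $X$ and in all earlier iterates, with a constant polynomial in $n$. With $O(\log n)$ bits per entry, each step therefore falls short of the exact greedy step by an arbitrarily small inverse polynomial. We choose the precision so that $\Phi_t\le\Phi_t(0)+1$ throughout and the final gap is at most $\eta^2/2000$.

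*Outer loop.* Let $X^*$ be given by (2). On the segment from $X^t$ to $X^*$, the second derivative of $\Phi_t$ is at most $60M$. The derivative at $X^t$ toward $X^*$ is thus at least $-\eta\sqrt M/4$, since otherwise $\Phi_t$ could be lowered by $\eta^2/1920$. The penalty contributes a nonpositive amount to this derivative. Define

$$\Gamma_t=\langle w^t,R'(X^t)(X^*-X^t)\rangle,\qquad\Delta^t=R(X^t)-R(X^{t-1}),$$

with $\Delta^0=0$. Using (2), we obtain

$$\sqrt M\langle w^t,V(X^t)\rangle\ge\tfrac34\eta\sqrt M-\Gamma_t+\Gamma_{t-1}-\langle w^{t-1},R'(X^{t-1})(X^t-X^{t-1})\rangle. \tag{8}$$

Let $p_i$ be the $\ell_1$ change in the $2M$ arguments of $R_i$ between $X^{t-1}$ and $X^t$. Then $|\Delta_i^t|\le\beta p_i$. Strong convexity and Cauchy–Schwarz give

$$\big(R'(X^{t-1})(X^t-X^{t-1})\big)_i\le\Delta_i^t-ap_i^2/28\le\Delta_i^t-60(\Delta_i^t)^2. \tag{9}$$

The weights obey $w^t\propto w^{t-1}e^{-\ell^t}$, where $\ell^t=\sqrt MV(X^t)-\Delta^t+2\Delta^{t-1}$. Telescoping the normalizers yields

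$$\min_iz^T(X^T)_i\ge-\ln n+\sum_t\big[\langle w^t,\ell^t\rangle+\mathrm{KL}(w^t\|w^{t-1})\big].$$

Put $w^{T+1}=w^T$ and $H_t=\|\sqrt{w^t}-\sqrt{w^{t-1}}\|^2\le\mathrm{KL}(w^t\|w^{t-1})$. Substitute (8) and (9). The boundary terms total at most $32\beta\le1$, so for every $i$,

$$\sqrt M\sum_tV(X^t)_i\ge\tfrac34T\eta\sqrt M-\ln n-1+\sum_t\Big[\langle2w^{t+1}-w^t-w^{t-1},\Delta^t\rangle+60\langle w^{t-1},(\Delta^t)^2\rangle+H_t\Big].$$

We claim that the last sum is nonnegative. We have $|\Delta^t_i|\le6\beta$, and for $p,q\ge0$ and $|\Delta|\le1/20$,

$$|q-p||\Delta|\le(\sqrt q-\sqrt p)^2/10+20p\Delta^2 .$$

Write the vector in the first inner product as $2(w^{t+1}-w^{t-1})-(w^t-w^{t-1})$. That inner product is then at least $-(5H_t+4H_{t+1})/10-60\langle w^{t-1},(\Delta^t)^2\rangle$, which proves the claim.

Therefore $\sum_tV(X^t)_i\ge T\eta/2$, while the total weight is at most $3T$. There are $O(TM\log^3n)$ steps of $O(n\log n)$ bits each. ∎

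## APPENDIX B
## GENERIC SETS AND PROOF OF LEMMA 2

Set

$$\varepsilon=\Lambda^{-12},\qquad D=100\Lambda^{28},\qquad\lambda=d/(3D)\ge\Lambda^{31}.$$

Any factor $e^{O(MD)}$ is then at most $e^{\lambda/10}$. "Measure" refers to the uniform distribution of the subspaces, and $\Pi_S$ is the projector on $S$. A unit ball or sphere in dimension $r$ has a $\zeta$-net of size at most $(1+2/\zeta)^r$.

An $L$-Lipschitz function on $SO(d)$, with the Frobenius metric, exceeds its mean by $t$ with probability at most $e^{-(d-2)t^2/(24L^2)}$ [21, Th. 5.17]. For fixed orthonormal $e_1,\dots,e_h$ and unit $z_1,\dots,z_h$, the sum $\sum_i\langle z_i,N_je_i\rangle$ has mean zero. It is $2\sqrt h$-Lipschitz in the rotation that defines $A_j$. Hence

$$\Pr\{\langle z_i,N_je_i\rangle\ge\zeta\text{ for all }i\le h\}\le e^{-d\zeta^2h/100}. \tag{10}$$

A set $\mathcal A$ of inputs of party $j$ is *generic outside $S$* if

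$$\Pr\{\langle z,N_je\rangle>\varepsilon\mid\mathcal A\}\le e^{-\lambda}$$

for all unit $z$ and all unit $e\perp S$. This property persists when $S$ grows. By (10), the set of all inputs is generic outside $\{0\}$.

To *refine* $(\mathcal A,S)$, repeat the following until $\mathcal A$ is generic outside $S$.

1) Fix a violating pair $(e,z)$ that depends only on $(\mathcal A,S)$.
2) Test whether the actual input has $\langle z,N_je\rangle>\varepsilon$, and restrict $\mathcal A$ to the inputs with the same result.
3) If the result is positive (a *hit*), add $e$ to $S$.

**Lemma 7:** Consider a fixed schedule of operations on sets $\mathcal A_1,\dots,\mathcal A_M$ and one subspace $S$. Each operation is a refinement or an intersection with a fixed set. Abandon a run as soon as $\prod_j\mathcal A_j$ has measure at most $e^{-\omega d}$, where $\omega\le\Lambda^4$. Then at most $e^d$ strings of test results can occur, counting prefixes. A run that is not abandoned has fewer than $D$ hits.

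*Proof:* The hit directions are orthonormal. By (10), $D$ hits force measure at most $e^{-\Lambda^4d}$. Every other test multiplies the measure by at most $1-e^{-\lambda}$. Each string thus has length at most $D+\Lambda^4de^\lambda+1<e^{2\lambda}-1$ and contains at most $D$ hits. There are at most $e^{2\lambda(D+1)}\le e^d$ such strings. ∎

**Lemma 8:** Let $t\ge0$ be an integer, and let $\omega\le\Lambda^4-t\Lambda$. Suppose that each $\mathcal A_j$ has measure at least $e^{-\omega d}$ and is generic outside $S_j$. Fix $v_j\perp S_j$ with $\|v\|\le1$. Conditionally on $\prod_j\mathcal A_j$,

$$|\langle v,m\rangle|\le4k\rho^t+30tkM^3\varepsilon$$

except with probability $te^{-3\lambda/4}$.

*Proof:* The case $t=0$ follows from $\|m\|\le4k$. Let $t\ge1$.

Round $N_jv_j$ to a point $q_j$ of an $\varepsilon$-net of the unit ball. This divides $\mathcal A_j$ into at most $(3/\varepsilon)^d$ cells. Refine each cell on its own, starting from $\{0\}$ and abandoning at measure $e^{-(\omega+\Lambda)d}$. By Lemma 7, the abandoned fraction of $\mathcal A_j$ is at most $(3/\varepsilon)^de^{d-\Lambda d}\le e^{-d}$. Each remaining piece is generic outside a subspace $S'_j$ of dimension less than $D$. Put $S'_j=\{0\}$ on abandoned inputs.

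Let $T_j$ be spanned by $b$, $v_j$, and all $q_l$ and $S'_l$ with $l\ne j$. It has dimension at most $MD$ and is independent of $P_j$. Genericity and a $1/2$-net give $\|\Pi_{T_j}N_jv_j\|\le2\varepsilon$ except with probability $5^{MD}e^{-\lambda}$. Thus, except with probability $e^{-3\lambda/4}$, the input lies in a product of remaining pieces for which

$$\|\Pi_{T_j}q_j\|\le3\varepsilon\quad\text{for all }j.$$

This condition depends only on the pieces. Fix such a product. Throughout it, $|\langle v_j,N_jv_j\rangle|$ and $|\langle b,N_jv_j\rangle|$ are at most $4\varepsilon$. By (7), $\|q_j\|^2\le\|v_j\|^2/(M-1)+6\varepsilon$. Also, $|\langle q_j,q_l\rangle|\le3\varepsilon$ for $j\ne l$. Hence

$$\sum_l\Big\|\sum_{j\ne l}q_j\Big\|^2\le1+6M^3\varepsilon.$$

Project the $l$th of these sums on $(S'_l)^\perp$, and shrink the resulting tuple to norm one if necessary. This gives a fixed tuple $v'$ within $5M^3\varepsilon$ of $(\sum_{j\ne l}N_jv_j)_l$. By (6),

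$$|\langle v,m\rangle|=\rho\Big|\sum_j\Big\langle N_jv_j,\ b+\sum_{l\ne j}m_l\Big\rangle\Big|\le\rho|\langle v',m\rangle|+30kM^3\varepsilon.$$

Apply the induction hypothesis to this product and $v'$. ∎

With $t=\Lambda^2$, the bound in Lemma 8 is at most $\Lambda^{-5}$. No genericity is needed for a party with $v_j=0$, since we may take $S_j=\mathbb R^d$.

A *state* consists of sets $\mathcal A_j$ and a subspace $S\ni b$ with $\dim S\le D$, such that each $\mathcal A_j$ is generic outside $S$ and has measure at least $e^{-\Lambda^3d/2}$. The next lemma says that a party cannot predict the replies of the others outside $S$.

**Lemma 9:** In a state, let $T\subseteq S^\perp$ be a subspace of dimension at most $D$ that depends only on $P_j$. Except with conditional probability $e^{-\lambda/2}$, we have $\|\Pi_Tm_l\|\le\Lambda^{-4}$ for all $l\ne j$, and hence $\|\Pi_Tu_j\|\le M\Lambda^{-4}$.

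*Proof:* Describe a $1/2$-net of the sphere of $T$ by at most $5^D$ functions of $P_j$. For each function, divide $\mathcal A_j$ according to the nearest point in an $\varepsilon$-net of the sphere of $S^\perp$. Cells of measure below $e^{-\Lambda^3d}$ make up a fraction at most $e^{-d}$ of $\mathcal A_j$. On each other cell, apply Lemma 8 with $t=\Lambda^2$, taking $v_l$ to be the net point and all other entries zero. A union bound gives $\|\Pi_Tm_l\|\le2(\Lambda^{-5}+4k\varepsilon)\le\Lambda^{-4}$. ∎

*Proof of Lemma 2:* For a), apply Lemma 8 to the full sets, with $v_j=b$ and all other entries zero. Then use $\xi=b+\sum_jm_j$ and (5).

For b), let $A_j$ be the range of a $d\times(d/M)$ block with independent $\mathcal N(0,1/d)$ entries. The singular values of such a $d\times q$ matrix, $q\le d$, lie in $1\pm(\sqrt{q/d}+t)$ except with probability $2e^{-dt^2/2}$ [22]. Take $t=0.04$ and a union bound over sets of blocks. Any collection of at most $M/2$ blocks then has singular values in $[1/4,7/4]$, and the full matrix has norm at most $2.04$.

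Thus $\|\sum_jh_j\|\le9\|h\|$ always, and $\|h\|\le7\|\sum_jh_j\|$ if at most $M/2$ entries are nonzero. Split a general $h$ into its $M/2$ largest entries and a remainder $h'$. Then $\|h\|\le7\|\sum_jh_j\|+64\|h'\|$ and $\|h'\|\le\sqrt M\mu(h)$. ∎

## APPENDIX C
## PROOF OF THEOREM 3

Fix the coins, and pad the transcript to exactly $B\ge1$ bits. We may assume that $B\le\Lambda^2d$, since $ME\le\Lambda^2$.

### A. Sequence of States

Cut the transcript into $J$ segments of at most $\lambda/4$ bits, where $J=O(\Lambda^2D)$. The inputs that produce a given prefix $\pi$ form a product $\prod_j\mathcal R_j(\pi)$.

Start with the full sets and $S=\mathrm{span}(b)$. For each segment in turn, let $\pi$ be the prefix that ends with it. For $j=1,\dots,M$, perform one *step*: intersect $\mathcal A_j$ with $\mathcal R_j(\pi)$, and then refine $(\mathcal A_j,S)$. Abandon the run if the product has measure at most $e^{-\Lambda^3d/2}$.

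By Lemma 7, the probability of abandonment is at most $2^B\cdot2JMe^d\cdot e^{-\Lambda^3d/2}<0.01$. Otherwise, the actual input passes through a nested sequence of states. There are at most $2^Be^d$ possible final subspaces.

In each state, apply Lemma 9 to the following subspaces.

1) $T_j=\Pi_{S^\perp}N_jS$, for each $j$.
2) The orthogonal complement of $S$ in the subspace $S'$ produced by the next step. Given the segment, it depends only on the input of the party making that step. Take it to be $\{0\}$ when that input is inconsistent with the segment or the run is abandoned.
3) In a final state, the span of $\Pi_{S^\perp}P_jo_j$, for each $j$.

We also require that

$$\|\Pi_SN_l\Pi_{T_j}\|\le2\varepsilon\qquad(l\ne j). \tag{11}$$

Since $T_j$ is independent of $P_l$, genericity and $1/4$-nets show that (11) fails with conditional probability at most $M^29^{2D}e^{-\lambda}$. Altogether, the exceptional inputs form a fraction at most $(2M+2)e^{-\lambda/2}$ of a state.

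The states at the start of a given segment are disjoint, because every input in such a state actually reaches it. Given one of them and a value of the segment, the states after $j$ further steps are disjoint subsets of it. The exceptional inputs therefore have total measure at most

$$J(M+1)2^{\lambda/4}(2M+2)e^{-\lambda/2}<0.01.$$

With probability at least $1/4$, the protocol succeeds, Lemma 2 holds, the run is not abandoned, and the input is never exceptional. Fix such an input.

### B. Conservation Law

Consider one of its states, and let a bar denote projection on $S$. Put

$$a_j=\Pi_{S^\perp}N_j\bar u_j,\qquad e_j=\Pi_SN_j(u_j-\bar u_j),\qquad r_j=\frac{\bar m_j}{k-1}-e_j .$$

We have $\|e_j\|\le\|\Pi_{T_j}u_j\|\le M\Lambda^{-4}$. By (6), $\Pi_SN_j\bar u_j=\bar m_j+r_j$. By (7),

$$\begin{aligned}(M-1)\|a_j\|^2&=\big\langle\bar u_j+\Pi_SN_j\bar u_j,\ \bar u_j-(M-1)\Pi_SN_j\bar u_j\big\rangle\\&=\big\langle\bar\xi+r_j,\ \bar\xi-M\bar m_j-(M-1)r_j\big\rangle\\&\le\langle\bar\xi,\bar\xi-M\bar m_j\rangle-\langle r_j,(M-2)\bar\xi+M\bar m_j\rangle.\end{aligned}$$

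Sum over $j$, using $\sum_j\bar m_j=\bar\xi-b$, and drop the nonpositive terms. This gives

$$(M-1)\|a\|^2\le\Big(M+\frac{M-2}{k-1}\Big)\langle\xi,b\rangle+6kM^3\Lambda^{-4}.$$

Thus $\|a\|^2\le2\langle\xi,b\rangle+12/\Lambda\le2.1$.

Since $a_j\in T_j$, (11) gives $|\langle a_j,a_l\rangle|=|\langle N_la_j,\bar u_l\rangle|\le72k^2\varepsilon$ for $j\ne l$. Hence both $\|a\|$ and $\|\sum_ja_j\|$ are at most $3/2$.

Let $g_j=P_j\bar u_j\in A_j$. From $MP_j=I-(M-1)N_j$ and $f_j=P_ju_j$, we get $g_j-\bar f_j=(1-1/M)(e_j-a_j)$. In every state, therefore,

$$\|g-\bar f\|\le2,\qquad\Big\|\sum_j(g_j-\bar f_j)\Big\|\le2. \tag{12}$$

### C. Progress Is Gradual

Initially, $\|\bar f\|^2=\sum_j\langle f_j,b\rangle^2\le1$, by Lemma 2a) and $f_j=\xi/M-m_j/(1-\delta)$.

In the final state,

$$|\langle o_j,f_j-g_j\rangle|=|\langle P_jo_j,u_j-\bar u_j\rangle|\le M\Lambda^{-4}\|o_j\|.$$

Success and (12) then give $\|\bar f\|\ge\sqrt E-3$.

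Now consider a step by party $j$ from $S$ to $S'=S\oplus T$, and mark the quantities of the new state by primes. We have $\|\Pi_Tm_l\|\le\Lambda^{-4}$ for $l\ne j$. Moreover,

$$\|\Pi_Tm_j\|\le\|\Pi_TN_j\bar u_j'\|+\|e_j'\|\le\|a_j\|+\|\Pi_Tu_j\|+\|e'_j\|.$$

Hence $\sum_l\|\Pi_Tm_l\|\le2$ and $\|\Pi_T\xi\|\le2$. It follows that $\|\bar f'-\bar f\|\le6$, so each step increases $\|\bar f\|^2$ by at most $36$.

If $E_1$ is large, the run consequently contains at least $10^{-7}E$ disjoint intervals, on each of which $\|\bar f\|^2$ increases by at least $2000^2$.

### D. Counting Directions

Let $\phi$ and $h$ be the changes in $\bar f$ and $g$ over one interval. Then $\|\phi\|\ge2000$, $h_j\in A_j$, and $\|h-\phi\|\le4$. Since $b\in S$, (4) gives $\|\sum_j\phi_j\|\le2\delta\|\xi\|\le3$. By (12), $\|\sum_jh_j\|\le7$.

Lemma 2b) now shows that at least $M/2$ indices have $\|h_j\|\ge30/\sqrt M$. At most $M/4$ indices have $\|h_j-\phi_j\|>8/\sqrt M$. For at least $M/4$ indices, therefore, the unit vector $\nu=\phi_j/\|\phi_j\|$ satisfies $\|P_j\nu\|^2\ge3/4$, and hence

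$$\langle\nu,N_j\nu\rangle\le-1/2. \tag{13}$$

Vectors from different intervals are orthogonal. Put $W=\lceil10^{-8}ME\rceil$. The final subspace thus contains, for each $j$, an orthonormal family of $W_j$ vectors satisfying (13), with $\sum_jW_j=W$.

For a *fixed* subspace of dimension at most $D$, this event is very unlikely. There are at most $M^W$ choices of $(W_j)$. The orthonormal $W_j$-tuples in the subspace have a net of at most $17^{DW_j}$ orthonormal tuples, accurate to $1/8$ in each vector. Passing to the net weakens (13) to $-1/4$. By (10) and independence, the probability is at most

$$\big(M\,17^De^{-d/1600}\big)^W\le e^{-dW/2000}.$$

A union bound over the final subspaces gives $1/4\le2^Be^de^{-dW/2000}$. For large $E_1$, this yields $B\ge c_1MdE$. ∎

## APPENDIX D
## PROOFS OF COROLLARY 4, THEOREM 5, AND COROLLARY 6

We use (4) with two parameters $k\le K\le\Lambda$, and we assume that Lemma 2 holds for both. Let $o^*$ be the tuple $(1-\delta)f$ for the parameter $K$. Then

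$$\Big\|\sum_jo_j^*-b\Big\|^2+\frac{\|o^*\|^2}{K^2}\le\frac3K. \tag{14}$$

For the parameter $k$, every tuple with $o_j\in A_j$ satisfies

$$\langle o,f\rangle=k\Big\langle\sum_jo_j,\xi\Big\rangle\ge k\Big(0.99-\sqrt{3k}\,\Big\|\sum_jo_j-b\Big\|\Big). \tag{15}$$

### A. Corollary 4

Round $M$ down to an even number and $d$ down to a multiple of it. Unused parties hold zero, and unused coordinates carry the identity. Put $k=\sqrt{\kappa/163}$, $K=100k$, and $\Lambda=\lfloor M\kappa\rfloor$. Let

$$C_j=I/M+(1-\delta)kP_j/\delta.$$

Lemma 2b) gives $\|\sum_jP_j\|\le81$, so the eigenvalues of $C$ lie in $[1,\kappa]$. Also, $C^{-1}b=\delta\xi$. Applying (15) to $o^*$ gives $\|f\|^2\ge k/1200$.

Party 1 broadcasts a rounding $\tilde\xi$ of $\hat\xi/\delta$. With $O(d\log k)$ bits, the squared relative error in the $C$-norm stays below $10^{-5}$. Party $j$ outputs $o_j=kP_j\tilde\xi$. Then $\|o-f\|^2\le3\cdot10^{-5}k\le\|f\|^2/25$, so $\langle o,f\rangle\ge\|o\|\|f\|/2$.

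Theorem 3 applies with $E=k/4800$, and the cost of the broadcast is of lower order. ∎

### B. Theorem 5

Put $L=3\sqrt{\ln n}$, and let $C_0$ be a large constant. Let $M'$ be the largest even number not exceeding $\min\{M,(4C_0\eta L^6)^{-2}\}$. For small $c$, we have $M'\ge2$. All other views are identically zero. Set

$$K=\frac1{4\eta\sqrt{M'}}\ge C_0L^6,\qquad k=\frac K{1000L^2},\qquad\Lambda=\lceil\eta^{-2}\rceil,\qquad\tau=2L\sqrt{3/K}.$$

Let $d$ be the largest multiple of $M'$ below $n/C_0$. Since $n\ge\eta^{-130}$, (3) holds with $M'$ parties, for both $k$ and $K$.

*Construction.* Party $j$ chooses an isometry $U_j:\mathbb R^{d/M'}\to A_j$. For $z=(z_1,\dots,z_{M'})\in\mathbb R^d$ and $s\in\mathbb R$, define

$$r(z,s)=\Big(\sum_jU_jz_j-sb,\ \frac zK\Big)\in\mathbb R^{2d}.$$

Draw $\lfloor n/2\rfloor$ public standard Gaussian vectors $\gamma_i\in\mathbb R^{2d}$. Each gives a pair of examples with labels $y=\pm1$. One example is repeated if $n$ is odd. The score of an example is the linear form

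$$\langle\gamma_i,r(z,s)\rangle+ys\tau. \tag{16}$$

View $j$ consists of the coefficients of $z_j$ in (16), and view 1 also contains the coefficient of $s$. Each party can compute its own view. The sums $\sum_jF_j$ of linear functions of the views are exactly the scores (16).

*The views are jointly $\eta$-weak.* Take $s=1$ and $U_jz_j=o_j^*$. These do not depend on the $\gamma_i$. With probability at least $0.99$, the bound $|\langle\gamma_i,v\rangle|\le L\|v\|$ holds for every $i$ when $v$ is $r(z,1)$, $(b,0)$, or the contribution of one $z_j$ to $r$.

By (14), each score times its label is then at least $L\sqrt{3/K}$. The sup norms of the views' contributions sum to at most

$$2L\sqrt{3M'K}+L+\tau\le6L\sqrt{M'K}.$$

The margin is at least $1/(4K\sqrt{M'})=\eta$, which implies (1).

*A good classifier yields a solution.* The sets $\{\gamma:|\langle\gamma,r\rangle|\ge\|r\|/2\}$ have Gaussian measure above $0.6$ and form a class of VC dimension $O(d)$. By uniform convergence, with probability at least $0.99$, each of them contains at least half of the $\gamma_i$.

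If the training error is at most $1/5$, more than half of the pairs are entirely correct. For those pairs, $|\langle\gamma_i,r\rangle|<s\tau$. Thus $s>0$ and $\|r\|\le2s\tau\le7sL/\sqrt K$.

Party $j$ outputs $o_j=U_jz_j$. Applying (15) to $o/s$ gives $\langle o,f\rangle\ge sk/2$, while $\|o\|\le7sL\sqrt K$. All these events hold together with probability above $1/2$.

Theorem 3 therefore applies with $E=k^2/(196L^2K)=\Theta(K/L^6)$, which exceeds $E_1$ for large $C_0$. The cost is

$$\Omega(M'dK/L^6)=\Omega\big(n\sqrt{M'}/(\eta L^6)\big)=\Omega\big(nQ(M,\eta)/\ln^6n\big).\qquad∎$$

### C. Corollary 6

Let $p=\lceil2\log_2n\rceil$. Take an instance of Theorem 5 with $\lfloor n/(8p)\rfloor$ examples and edge $2\eta$. Replace each example by $p$ groups of eight copies, and pad with duplicates. To *decode* a vector, average it over the copies of each example, with weights proportional to $2^{-t}$ in group $t$. Let the new class of view $j$ consist of all sign patterns whose vector $(y_ih(x_{i,j}))_i$ decodes to within $2^{-p}$ of $K_j/2$ in sup norm.

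Each $v\in K_j/2$, repeated over the copies, is an average of such vectors. To see this, process the groups of an example in order. Round the eight entries of a group to random signs, preserving their expectations and changing their sum by at most two. Subtract a quarter of that change from every entry of the next group. This keeps those entries in $[-1,1]$ and preserves the decoded value. The last group changes the decoded value by at most $2^{-p}$. Hence the new views are jointly $\eta$-weak.

Conversely, suppose that an output has margin at least $1/n$ on all copies. Each party decodes its weak classifiers and replaces them by nearby members of $K_j/2$. Since $2^{-p}<1/n$, this gives zero training error on the original instance without further communication. Theorem 5 completes the proof. ∎
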